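\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\ip}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Non-trivial two-armed partial-monitoring games\\ are bandits, with the same leading constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
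We study finite partial-monitoring games with two actions and an oblivious opponent.
For every non-trivial game we prove that the least regret attainable with probability $1-\delta$ is
$(c+o(1))\sqrt{T\ln(1/\delta)}$ when $\delta\to0$ and $\ln(1/\delta)=o(T)$, and we identify $c$.
The game reduces to a bandit game with the same constant.
Its minimax expected regret is also matched by that of a bandit game,
at all horizons simultaneously and up to a factor arbitrarily close to one.
\end{abstract}

\section{Introduction}

A two-armed \emph{partial-monitoring game} $\bG=(\bL,\bH)$ consists of two real $2\times M$ matrices,
the losses $\ell_{ij}$ and the feedback symbols $h_{ij}$.
Both matrices and the horizon $T$ are known to the players, \emph{Learner} and \emph{Nature}.
Before play starts, Nature secretly fixes \emph{outcomes} $J_1,\dots,J_T\in\{1,\dots,M\}$.
In round $t$ Learner draws an action $I_t\in\{1,2\}$, pays $\ell_{I_t,J_t}$, and sees only $h_{I_t,J_t}$.
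A \emph{bandit game} is one with $\bH=\bL$.
We do not confine the losses to $[0,1]$, because a reduction to a bandit game may have to enlarge their range.

The regret against action $i$ and the \emph{regret} after $t$ rounds are the random variables
\[
 \rho_{t,i}=\sum_{s=1}^t(\ell_{I_s,J_s}-\ell_{i,J_s}),\qquad \rho_t=\max(\rho_{t,1},\rho_{t,2}).
\]
They involve $\bL$ only through the \emph{loss difference} $\ell(j)=\ell_{1j}-\ell_{2j}$.
We measure the difficulty of $\bG$ by its \emph{minimax expected regret} and its
\emph{minimax regret at confidence $1-\delta$},
\begin{align*}
 R_T^*(\bG)&=\inf_\A\max_{J_1,\dots,J_T}\EE[\rho_T],\\
 Q_T^*(\bG,\delta)&=\inf\Big\{x:\ \max_{J_1,\dots,J_T}\PP[\rho_T>x]\le\delta\text{ for some }\A\Big\},
\end{align*}
where $\A$ ranges over the strategies of Learner.
The following terms come from \citet{ABS11}.

\begin{defn}
The game $\bG$ is \emph{non-trivial} if $R_T^*(\bG)$ is neither zero nor of order $T$.
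It is \emph{easier} than $\bG'$, written $\bG\le\bG'$, if every strategy for $\bG'$ can be imitated in $\bG$,
with the same actions on each outcome sequence and with no larger expected regret.
\end{defn}

We write $\F_i$ for the space of real functions of the outcome $j$ that depend on it only through $h_{ij}$.
These are the functions that Learner can evaluate after playing $i$.

\section{Previous work}

Our starting point is the following result of \citet{ABS11}, whose lower bound is due to \citet{ABPS13}.

\begin{theorem}\label{thm:old}
In a non-trivial two-armed game $\bG$, the function $\ell$ takes both signs, and $\ell=g_1-g_2$ for some $g_i\in\F_i$.
The game is therefore easier than the bandit game with rows $g_1,g_2$.
The ratios $R_T^*(\bG)/\sqrt T$, $T\ge1$, lie between two positive constants.
\end{theorem}

The growth rate of $R_T^*$ has since been found for all finite games \citep{FR12,BFPRS14,LS19a}.
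Less is known about constants.
For non-trivial two-armed games with losses in $[0,1]$ and $m$ symbols per action,
\citet{LS19b} give $R_T^*\le4m\sqrt{T\ln2}$.
Linear dependence on the number of symbols is needed in some games \citep{LS19a}.
The characterizations of \citet{Lat22} and \citet{FRSS22} cover much larger classes of problems,
but do not determine leading constants.
\citet{BEZ22} study asymptotic regret bounds through a heuristically derived equation on a space of measures.

The high-probability bound of \citet{LS19a} for locally observable games specializes as follows.

\begin{theorem}
Each non-trivial two-armed game has a constant $C_\bG$ such that
$Q_T^*(\bG,\delta)\le C_\bG\sqrt{T\ln(e/\delta)}$ for all $T$ and $\delta$.
\end{theorem}

Even for two-armed bandits with losses in $[0,1]$, the available constants are far apart.
The upper bound of \citet{Neu15} has leading term $4\sqrt{T\ln(2/\delta)}$.
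\citet{GL16} show that, for $\delta<1/4$ and $T\ge32\ln(2/\delta)$, a regret of
$\frac1{27}\sqrt{T\ln(1/(4\delta))}$ can be forced with probability $\delta/2$.
General tools for bounding minimax quantiles from below are developed by \citet{BZOS25}.

Theorem~\ref{thm:old} thus leaves two questions: what is the leading constant, and how much of it
is lost in passing to a bandit game?
We determine the constant of $Q_T^*$ for every non-trivial two-armed game and show that
a suitable reduction loses nothing.
For $R_T^*$ we show that the loss can be made arbitrarily small.
We do not settle whether $R_T^*/\sqrt T$ converges.

Several of our tools are borrowed.
The strategy follows an auxiliary deterministic game, as in the control with a guide of \citet{KS88}
and the work of \citet{Vie92} on weak approachability.
It does so by the projection argument of \citet{Bla56}.
Its estimators are chosen by a minimax problem, in the spirit of \citet{LS20}.
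Its last phase combines implicit exploration \citep{KNVM14,Neu15} with a prior that favours one action \citep{Lat15}.
The lower bound rests on the classical change of measure, and the graph of feedback symbols used below
is familiar from bounds on loss-difference estimators \citep{LS19a,LS19b}.

\section{Result}

We first define the constant and estimate it.
We then prove the matching regret bounds and a stability property of the expected regret,
from which the main theorem follows.
Throughout, $\ell$ takes both signs and $\ell=g_1-g_2$ with fixed $g_i\in\F_i$.
Propositions~\ref{prop:bounds}--\ref{prop:stable} use nothing else about $\bG$.

Form a bipartite multigraph with the symbols of action $1$ on one side and those of action $2$ on the other,
in which outcome $j$ is an edge between $h_{1j}$ and $h_{2j}$.
Its connected components divide the outcomes into \emph{classes}, and $\F_0=\F_1\cap\F_2$
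consists of the functions that are constant on each class.

Call a distribution $q$ on the outcomes \emph{balanced} if it has full support and $\EE_q\ell=0$.
Given such a $q$, let $\bar f$ denote the conditional expectation of $f$ given the class, and put
\[
 a_i=\EE_q(g_i-\bar g_i)^2,\qquad d=\EE_q\bar\ell^{\,2}.
\]
Let $\Theta(\bG)$ be the set of all triples $(a_1,a_2,d)$ obtained in this way.
It is non-empty and bounded, and it does not contain $0$.
It does not depend on the choice of $g_1,g_2$, since two choices differ by an element of $\F_0$.

\begin{defn}\label{def:aux}
The \emph{auxiliary game} with $n$ stages is the following deterministic game of perfect information.
Its state $y=(r_1,r_2,v_1,v_2,b)$ starts at $e_5=(0,0,0,0,1)$.
At each stage Nature announces $(a_1,a_2,d)\in\Theta(\bG)$ and $x,z\in\R$.
Learner replies with a positive probability vector $p=(p_1,p_2)$, and the state moves by $\Delta(p)/n$, where
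\[
 \Delta(p)=\Big(p_2\big(\tfrac{zd}2-x\big),\ \ p_1\big(\tfrac{zd}2+x\big),\ \
 a_1\frac{p_2}{p_1},\ \ a_2\frac{p_1}{p_2},\ \ -\frac{z^2d\,p_1p_2}2\Big).
\]
At the end Learner pays $F(y)=\max_i\big(r_i+\sqrt{2v_i^+b}\big)$ if $b\ge0$, and $F(y)=-\infty$ otherwise.
Let $c_n$ be the value given by backward induction, and set $c(\bG)=\sup_nc_n$.
\end{defn}

One may read $r_i$ as the regret against $i$ that the feedback suggests, and $v_i$ as the variance of this estimate.
The coordinate $b$ is the fraction of $\ln(1/\delta)$ that Nature has not yet spent on bad luck visible to Learner.
Note that $F$ is non-decreasing in each coordinate.

\begin{proposition}\label{prop:bounds}
With both suprema taken over $\Theta(\bG)$,
\[
 \sup\Big\{d+(\sqrt{a_1}+\sqrt{a_2})^2\Big\}\ \le\ 2c(\bG)^2\ \le\
 \inf_{0<\alpha<1}\sup\Big\{d+\max\Big(\frac{a_1}{\alpha^2},\frac{a_2}{(1-\alpha)^2}\Big)\Big\}.
\]
Moreover, $0<c(\bG)<\infty$.
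\end{proposition}

The proof is in the Appendix.
Exchanging the infimum and the supremum on the right gives the expression on the left.
Taking $\alpha=1/2$ shows that the two bounds on $c(\bG)$ are always within a factor of two.

From now on we write $c=c(\bG)$ and, for a parameter $\lambda\in[1,T]$,
\[
 \eps=\sqrt{\lambda/T},\qquad U=\sqrt{\lambda T}=\eps T=\lambda/\eps .
\]
In the next two propositions $\gamma>0$ is small and fixed, while $\lambda\to\infty$ and $\eps\to0$.
The letter $C$ denotes constants that depend only on the game.
Constants in asymptotic notation may also depend on $\gamma$.

\begin{proposition}\label{prop:lower}
For large $\lambda$ and small $\eps$, every strategy has an outcome sequence on which
$\PP[\rho_T\ge(c-5\gamma)U]>e^{-(1+3\gamma)\lambda}$.
\end{proposition}

\begin{proof}
We first let the outcomes depend on Learner's actions, and then remove the dependence by a change of measure.

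\emph{A finite set of plays.}
Fix $n$ and a strategy of Nature that secures $F\ge c-\gamma$ in the auxiliary game.
For each move of this strategy, fix a balanced $q$ that produces its triple, and let
\[
 \kappa=\gamma^2/(1+|x|+|z|d+a_1+a_2).
\]
As $p$ ranges over the positive probability vectors, the relatively open sets
$\{\nu:\nu_k<(1+\kappa)p_k,\ k=1,2\}$ cover the compact set of all probability vectors $\nu$.
Choose a finite subcover and use it to round every $\nu$ to some $p$.
If only these replies are allowed, the auxiliary game has a finite number $N_0$ of plays, independent of $T$ and $\lambda$.

Divide the $T$ rounds into $n$ blocks of length $T/n+O(1)$, and run the given strategy of Learner in the following experiment.
In each block take the current move of Nature and put
\[
 \psi_1^0=\frac{x\ell}{\EE_q\ell^2}+\frac{z\bar\ell}2,\qquad
 \psi_2^0=\frac{x\ell}{\EE_q\ell^2}-\frac{z\bar\ell}2 .
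\]
Whenever Learner plays $k$, draw the outcome from the distribution $q(j)(1+\eps\psi_k^0(j))$.
At the end of the block, round the frequencies $\nu$ of the two actions and use the result as Learner's reply.

Some play occurs with probability at least $1/N_0$.
Fix it, and let $(r_1,r_2,v_1,v_2,b)$ be its final state; then $0\le b\le1$.
From now on we use the moves and rounding rules of this play whatever Learner does.
Let $\Omega$ be the event that in every block the frequencies round to the reply $p$ of this play.
It is determined by the actions, and its probability is still at least $1/N_0$.

\emph{A perturbation that Learner cannot see.}
Let $i$ attain the maximum in $F$, and let $\eta=\min(1/\gamma,\sqrt{2b/v_i})$, with $\eta=1/\gamma$ if $v_i=0$.
Then
\begin{equation}\label{eq:eta}
 \eta^2v_i/2\le b,\qquad r_i+\eta v_i\ge c-3\gamma,
\end{equation}
because $\sqrt{2v_ib}\le2\gamma$ when $\eta=1/\gamma$.

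In each block put $u=g_i-\bar g_i$.
As $u$ is orthogonal to $\F_0$ in $L^2(q)$, the rule $f+f'\mapsto-\EE_q[uf]$, for $f\in\F_i$ and $f'\in\F_{3-i}$,
is a well-defined linear functional on $\F_1+\F_2$.
Let the function $\chi$ represent it, so that $\chi+u\perp\F_i$ and $\chi\perp\F_{3-i}$.
Define
\[
 \psi_k=\psi_k^0+\frac\eta{p_i}\big(\chi+\one{k=i}u\big),\qquad \phi=p_1\psi_1+p_2\psi_2 .
\]
These functions have mean zero under $q$, and they are $O(1)$ because there are only $N_0$ plays.

Let $\tilde\PP$ be the law of the experiment with $\psi_k$ in place of $\psi_k^0$.
Since $\psi_k-\psi_k^0\perp\F_k$, the law of the feedback of each action is unchanged.
Hence $\tilde\PP[\Omega]\ge1/N_0$.
Let $\PP$ be the law obtained when the outcomes of each block are drawn independently, in advance, from $q(1+\eps\phi)$.

\emph{The regret under $\tilde\PP$.}
Put $x_1=zd/2-x$ and $x_2=zd/2+x$.
Playing $i$ adds nothing to the regret against $i$.
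Playing $3-i$ adds $\eps(x_i+\eta a_i/p_i)$ in conditional mean, because $\EE_q[(g_{3-i}-g_i)\chi]=a_i$.
On $\Omega$ we have $-\kappa p_i\le\nu_{3-i}-p_{3-i}\le\kappa$ in each block, and so
\[
 \nu_{3-i}\Big(x_i+\frac{\eta a_i}{p_i}\Big)\ge p_{3-i}\Big(x_i+\frac{\eta a_i}{p_i}\Big)-\kappa(|x_i|+\eta a_i).
\]
The subtracted term is at most $\gamma$.
By \eqref{eq:eta}, on $\Omega$ the conditional means add up to at least $(c-4\gamma-o(1))U$.
The remaining martingale has variance $O(T)=o(U^2)$.

\emph{The likelihood ratio.}
Each round adds $\ln\frac{1+\eps\psi_{I_t}(J_t)}{1+\eps\phi(J_t)}=O(\eps)$ to $\ln(d\tilde\PP/d\PP)$.
Given the past and $I_t=k$, its $\tilde\PP$-mean is $\frac{\eps^2}2\EE_q(\psi_k-\phi)^2+O(\eps^3)$.
Since $\psi_1-\psi_2=z\bar\ell\pm\eta u/p_i$ and $u\perp\bar\ell$,
\[
 \sum_kp_k\EE_q(\psi_k-\phi)^2=p_1p_2\,\EE_q(\psi_1-\psi_2)^2=z^2d\,p_1p_2+\eta^2a_i\frac{p_{3-i}}{p_i}.
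\]
On $\Omega$ we have $\nu_k\le(1+\gamma)p_k$, so the conditional means add up to at most
\[
 (1+\gamma)(1-b+\eta^2v_i/2)\lambda+o(\lambda)\le(1+\gamma)\lambda+o(\lambda).
\]
The remaining martingale has variance $O(\lambda)=o(\lambda^2)$.

By Chebyshev's inequality, with $\tilde\PP$-probability at least $1/(2N_0)$ we have both
$\rho_T\ge(c-5\gamma)U$ and $d\tilde\PP/d\PP\le e^{(1+2\gamma)\lambda}$.
Thus $\PP[\rho_T\ge(c-5\gamma)U]\ge e^{-(1+2\gamma)\lambda}/(2N_0)$.
Under $\PP$ the outcomes are chosen in advance, so some fixed sequence does at least as well for Nature.
\end{proof}

For the upper bound, Learner will maintain an observable version of the state $y$.
It has to be controlled in the directions that arise from linearizing $F$.
Let $W$ be the set of vectors
\[
 w=\Big(p_1,\ p_2,\ \frac{p_1\eta_1}2,\ \frac{p_2\eta_2}2,\ \frac1z\Big)
\]
with
\[
 p_1+p_2=1,\qquad p_i\ge\gamma,\qquad 0<\eta_i\le\frac1\gamma,\qquad \frac1z\ge\frac{p_1}{\eta_1}+\frac{p_2}{\eta_2}.
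\]
In particular $0<z\le1/\gamma$.
The last constraint reads $2w_5\ge w_1^2/w_3+w_2^2/w_4$, so $W$ is closed and convex.
The non-negative multiples of the elements of $W\cup\{e_5\}$ form a closed convex cone $\K$.
For $w\in W$ put
\begin{equation}\label{eq:Phi}
 \Phi(w)=\sup_{\Theta(\bG)}\tfrac12\big(\eta_1p_2a_1+\eta_2p_1a_2+zp_1p_2d\big).
\end{equation}

We need two lemmas, both proved in the Appendix.
The first supplies the estimators.

\begin{lemma}\label{lem:centre}
For each $w\in W$ there are $f_1,f_2\in\F_0$ and $\mu\in\R$, bounded uniformly in $w$, such that the functions
\begin{gather*}
 s_1=\frac{g_1-f_1}{p_1},\qquad s_2=-\frac{g_2-f_2}{p_2},\qquad s_0=z(f_1-f_2),\\
 B=p_1p_2\big(s_0s_1,\ s_0s_2,\ s_1^2,\ s_2^2,\ s_0^2/2\big)-\mu\,(s_1,\ s_2,\ 0,\ 0,\ s_0)
\end{gather*}
satisfy $\ip{w,B(j)}\le\Phi(w)$ for every outcome $j$.
\end{lemma}

The second is used once one action is far ahead.

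\begin{lemma}\label{lem:lopsided}
Let $\eps\le\theta\le1$ and $i\in\{1,2\}$.
There is a strategy whose regrets over any given number of rounds not exceeding $T$ are at most $C\theta U$ against $i$
and at most $CU/\theta^2$ against $3-i$, with probability at least $1-2e^{-\lambda}$.
Both bounds also hold in expectation.
\end{lemma}

\begin{proposition}\label{prop:upper}
For large $\lambda$ and small $\eps$, some strategy achieves
$\PP[\rho_T>(c+C\gamma^{1/4})U]\le e^{-(1-2\gamma)\lambda}$ on every outcome sequence.
\end{proposition}

\begin{proof}
Learner keeps a state $y_t=(r_1,r_2,v_1,v_2,b)$ and a \emph{guide}
$\hat y_t=(\hat r_1,\hat r_2,\hat v_1,\hat v_2,\hat b)$, both starting at $e_5$.
Let $\Pi_t$ be the Euclidean projection of $y_t-\hat y_t$ onto $\K$.
If $\Pi_{t-1}$ is a positive multiple of $w\in W$, round $t$ uses the parameters of $w$ and of Lemma~\ref{lem:centre}.
If $\Pi_{t-1}$ is a multiple of $e_5$, we call the round \emph{idle}.
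It uses the same formulas for $s_0,s_1,s_2,B$, with $p_1=p_2=1/2$, $f_1=f_2=0$ and $z=\mu=0$.

\emph{The state.}
Learner plays action $1$ with probability $p_1-\eps\mu$.
For small $\eps$, each action then has probability at least $\gamma/2$.
Put $\xi=\one{I_t=1}-p_1$ and, evaluating all functions at $J_t$,
\[
 A=\big(g_{I_t}-g_1-\xi s_1,\ \ g_{I_t}-g_2-\xi s_2,\ \ 0,\ \ 0,\ \ -\xi s_0\big).
\]
Learner can compute $A$: for $i=1,2$, its $i$th coordinate is $-\xi s_i$ if $I_t=i$, and $g_{I_t}-f_i$ otherwise.
Every coordinate of $B$ belongs to $\F_1$ or to $\F_2$, so importance weighting gives an unbiased estimate
$\hat B=O(1)$ of $B(J_t)$.
The update is
\[
 y_t=y_{t-1}+A/U+\hat B/T .
\]
In a non-idle round $p_1s_1+p_2s_2+s_0/z=\ell$ and $\sum_ip_i(g_{I_t}-g_i)=\xi\ell$. Therefore
\begin{equation}\label{eq:A}
 \ip{w,A}=0 .
\end{equation}

\emph{The guide.}
Fix a strategy that keeps the payment at most $c+\gamma$ in the auxiliary game with $n=T$.
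It keeps $F\le c+\gamma$ at all intermediate states too, since Nature could continue with $x=z=0$, which does not decrease $F$.
Learner simulates this game and makes Nature's moves in it.

In an idle round the move is any triple, with $x=z=0$.
Otherwise it consists of a triple within $\gamma$ of the supremum in \eqref{eq:Phi}, the number $z$ of $w$, and
\[
 x=\frac{\eta_1a_1}{2p_1}-\frac{\eta_2a_2}{2p_2}.
\]
Let $p'$ be the reply of the fixed strategy, and let $\bar\Delta$ be the tangent to $\Delta$ at $p$.
Set
\[
 \hat y_t=\hat y_{t-1}+\big(\bar\Delta(p')+(\gamma,\gamma,0,0,0)\big)/T .
\]
These increments are $O(1/T)$.
Each coordinate of $\Delta$ is convex, so $\bar\Delta\le\Delta$ coordinatewise.
The monotonicity of $F$ gives, for all $t$,
\begin{equation}\label{eq:guide}
 F(\hat y_t)\le c+2\gamma,\qquad \hat b\le1 .
\end{equation}
In a non-idle round, the derivative of $\ip{w,\Delta(\cdot)}$ at $p$ in the direction $(1,-1)$ is
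$x-\frac{\eta_1a_1}{2p_1}+\frac{\eta_2a_2}{2p_2}=0$.
Its value at $p$ is $\frac12(\eta_1p_2a_1+\eta_2p_1a_2+zp_1p_2d)$.
Hence, whatever $p'$ is,
\begin{equation}\label{eq:push}
 \ip{w,\hat y_t-\hat y_{t-1}}\ge\Phi(w)/T .
\end{equation}

\emph{The state follows the guide.}
The norm $\|\Pi_t\|$ is the distance of $y_t-\hat y_t$ from the polar cone of $\K$,
and $y_{t-1}-\hat y_{t-1}-\Pi_{t-1}$ lies in that cone. Thus
\[
 \|\Pi_t\|^2\le\|\Pi_{t-1}+(y_t-y_{t-1})-(\hat y_t-\hat y_{t-1})\|^2
 \le\|\Pi_{t-1}\|^2+\frac2T\ip{\Pi_{t-1},\hat B-B(J_t)}+O(U^{-2}).
\]
In a non-idle round the second inequality follows from \eqref{eq:A}, \eqref{eq:push} and Lemma~\ref{lem:centre}.
In an idle round it holds because neither $b$ nor $\hat b$ moves.

The last terms add up to $O(1/\lambda)$.
Until $\|\Pi_t\|$ first exceeds $\gamma^2$, the middle terms are martingale differences of size $O(1/T)$.
By the Azuma--Hoeffding inequality, this time occurs with a probability that is exponentially small in $T$,
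hence at most $e^{-\lambda}$.
Outside that event,
\begin{equation}\label{eq:track}
 \ip{w,y_t-\hat y_t}\le\ip{w,\Pi_t}\le\gamma^2\|w\|_1\qquad\text{for all $w\in\K$ and $t\le T$.}
\end{equation}

\emph{The state bounds the regret.}
The coordinates $\hat v_i$ stay in a fixed compact interval.
By compactness there is a finite set $\Gamma\subset(0,1/\gamma]$, independent of $T$ and $\lambda$, such that
\begin{equation}\label{eq:grid}
 \min_{\eta\in\Gamma}\Big(\frac{\eta v'}2+\frac{b'}\eta\Big)\le\sqrt{2(v')^+b'}+2\gamma
\end{equation}
for all $v'$ in that interval and $b'\in[0,1]$.
(The infimum over all of $(0,1/\gamma]$ exceeds the square root by at most $\gamma$.)

For $i=1,2$ and $\eta\in\Gamma\cup\{0\}$, let
\[
 Z_t=\lambda\big(\eta(\rho_{t,i}/U-r_i)-\eta^2v_i/2+1-b\big),\qquad Z_0=0 .
\]
With $s=\eta s_i+s_0$, the increment of $Z_t$ is
$\eps\xi s-\eps^2(\eta\hat B_i+\eta^2\hat B_{i+2}/2+\hat B_5)$.
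The expression in parentheses has conditional mean $p_1p_2s^2/2-\mu s$.
The conditional means of $\xi$ and $\xi^2$ are $-\eps\mu$ and $p_1p_2+O(\eps)$.
The terms of order $\eps^2$ therefore cancel, and $e^{Z_t-Z_{t-1}}$ has conditional mean $1+O(\eps^3)$.

Since $T\eps^3=o(\lambda)$, the maximal inequality for non-negative supermartingales shows that
all these processes stay below $(1-\gamma)\lambda$, except with probability $e^{-(1-\gamma-o(1))\lambda}$.
For $\eta=0$ this says $b\ge\gamma$, and then \eqref{eq:track} with $w=e_5$ gives $\hat b\ge0$.
For $\eta\in\Gamma$ it says
\[
 \rho_{t,i}/U\le r_i+\eta v_i/2+(b-\gamma)/\eta .
\]

Now fix $t$ and build a new vector $w\in W$ as follows.
Give weight $1-\gamma$ to the action with the larger $\rho_{t,i}$,
choose $\eta_i$ by \eqref{eq:grid} for $(\hat v_i,\hat b)$, and let $w_5=\sum_ip_i/\eta_i$.
Then $\gamma^2\|w\|_1\le\gamma+\gamma w_5$, so \eqref{eq:track}, \eqref{eq:grid} and \eqref{eq:guide} give
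\[
 \sum_ip_i\rho_{t,i}/U\le\ip{w,y_t}-\gamma w_5\le\ip{w,\hat y_t}+\gamma\le F(\hat y_t)+3\gamma\le c+5\gamma .
\]
In terms of $S_t=\rho_{t,2}-\rho_{t,1}=\ell(J_1)+\dots+\ell(J_t)$, we have shown that
\begin{equation}\label{eq:phase1}
 \rho_t\le(c+5\gamma)U+\gamma|S_t|\qquad\text{for all }t\le T .
\end{equation}

\emph{Switching when $|S_t|$ is large.}
Let $\hat S_t$ be the importance-weighted estimate of $S_t$ based on $\ell=g_1-g_2$.
The martingale $\hat S_t-S_t$ has increments and conditional variances at most $C/\gamma$.
From $e^x\le1+x+x^2$ for $|x|\le1$, it follows that
\begin{equation}\label{eq:S}
 \exp\big(\pm\beta(\hat S_t-S_t)-C\beta^2t/\gamma\big)\quad\text{are supermartingales for }0<\beta\le\gamma/C .
\end{equation}
Taking $\beta=\eps\sqrt\gamma$, we get $\max_t|\hat S_t-S_t|\le C\gamma^{-1/2}U$, except with probability $2e^{-\lambda}$.

Learner uses the above strategy until the first time $\tau$ at which $|\hat S_\tau|\ge\gamma^{-2/3}U$.
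Learner then switches to Lemma~\ref{lem:lopsided} with $\theta=\gamma^{1/4}$,
favouring $i=2$ if $\hat S_\tau>0$ and $i=1$ otherwise.

Suppose that none of the exceptional events occurs.
Up to and including the switch we have $|S_t|\le2\gamma^{-2/3}U$, so \eqref{eq:phase1} gives $\rho_t\le(c+C\gamma^{1/3})U$.
If there is no switch, we are done.
Otherwise $\rho_{\tau,3-i}\le\rho_{\tau,i}-\gamma^{-2/3}U/2$.
The remaining rounds add at most $C\gamma^{1/4}U$ to the regret against $i$.
They add at most $C\gamma^{-1/2}U\le\gamma^{-2/3}U/2$ to the regret against $3-i$.
Hence $\rho_T\le(c+C\gamma^{1/4})U$.
The exceptional probabilities add up to $e^{-(1-\gamma-o(1))\lambda}$.
\end{proof}

We turn to the expected regret.
Let $\bL_\sigma$ be the matrix with entries $g_i(j)+\sigma h_{ij}$, and let $\bG_\sigma=(\bL_\sigma,\bH)$.
Passing from $\bG$ to $\bG_\sigma$ can change the regret of a fixed strategy by an amount of order $\sigma T$.
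The minimax regret changes much less.

\begin{proposition}\label{prop:stable}
$\sup_{T\ge1}|R_T^*(\bG_\sigma)-R_T^*(\bG)|/\sqrt T\to0$ as $\sigma\to0$.
\end{proposition}

\begin{proof}
The loss difference of $\bG_\sigma$ is $\ell'=\ell+\sigma h$, where $h(j)=h_{1j}-h_{2j}$.
For small $\sigma$ it takes a positive and a negative value that are bounded away from zero.
Fix a small $\gamma$, let $T\ge T_0(\gamma)$ be large, and let $\sigma$ be small in terms of $\gamma$.
Take a strategy $\A'$ for $\bG_\sigma$ with worst-case expected regret $R'$.
We play $\bG$ by running $\A'$ on simulated outcomes $J'_t$.
Its actions and regrets carry primes.

Each round is, independently, a \emph{probe} with probability $2\gamma$.
In the other rounds we play $I'_t$ and pass the feedback to $\A'$, so that $J'_t=J_t$.
In a probe we play a uniformly random action and form an unbiased estimate $\hat h$ of $h(J_t)$ with $|\hat h|\le C$.
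We then draw $J'_t$ from a distribution under which $\ell'$ has mean $-\sigma(1-2\gamma)\hat h/(2\gamma)$,
and show $h_{I'_t,J'_t}$ to $\A'$.
Given the past and $I'_t$, the mean of $\ell'(J'_t)$ is then exactly $(1-2\gamma)\ell(J_t)$.

Let $\hat S_t$ be the importance-weighted estimate of $S_t$ computed from the probes alone.
It satisfies \eqref{eq:S}.
Let $\tau$ be the first time at which $|\hat S_\tau|\ge\gamma^{-2/3}\sqrt T$, or $T$ if there is none.
After $\tau$ we switch as in the previous proof, with $\lambda=1$ and $\theta=\gamma^{1/4}$.
For $E=|\hat S_\tau-S_\tau|$ and $\beta=\sqrt{\gamma/T}$, \eqref{eq:S} gives $\EE e^{\beta E}\le C$.
Using $x^+\le e^{\beta x}/\beta$, we obtain
\begin{equation}\label{eq:E}
 \EE|S_\tau|\le C\gamma^{-2/3}\sqrt T,\qquad
 \EE\big(E-\tfrac12\gamma^{-2/3}\sqrt T\big)^+\le C\sqrt{T/\gamma}\;e^{-\gamma^{-1/6}/2}\le C\gamma^{1/4}\sqrt T .
\end{equation}

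For the analysis, continue the sequence $J'_t$ after $\tau$ by independent outcomes under which $\ell'$ has mean zero.
The whole sequence is generated without reference to the actions of $\A'$, so $\EE\rho'_T\le R'$.
After $\tau$ both $\rho'_{t,1}$ and $\rho'_{t,2}$ are martingales.
Jensen's inequality therefore gives $\EE\rho'_\tau\le R'$.

Up to $\tau$, the increments of $\rho_{t,i}-\rho'_{t,i}$ have conditional mean $(-1)^i\gamma\ell(J_t)$.
Their conditional second moments are at most $C(\gamma+\sigma^2)\le C\gamma$. Hence
\[
 \EE\rho_\tau\le R'+\gamma\,\EE|S_\tau|+C\sqrt{\gamma T}\le R'+C\gamma^{1/3}\sqrt T .
\]

Let $i^*$ be a best action for the fixed sequence $J_1,\dots,J_T$, so that $\rho_T=\rho_{T,i^*}$.
Suppose that a switch takes place, and condition on the history up to it.
If the switch favours $i^*$, the mean of $\rho_T$ is at most $\rho_\tau+C\gamma^{1/4}\sqrt T$.
Otherwise it is at most
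\[
 \rho_\tau-\gamma^{-2/3}\sqrt T+E+C\gamma^{-1/2}\sqrt T\le\rho_\tau+\big(E-\tfrac12\gamma^{-2/3}\sqrt T\big)^+ .
\]
With \eqref{eq:E}, this proves $R_T^*(\bG)\le R_T^*(\bG_\sigma)+C\gamma^{1/4}\sqrt T$.

All constants are uniform for small $\sigma$, so the two games can exchange roles.
For $T<T_0(\gamma)$ the two minimax regrets differ by at most $C|\sigma|T_0(\gamma)$.
Let $\sigma\to0$ and then $\gamma\to0$.
\end{proof}

The main result follows by combining these propositions.

\begin{theorem}\label{thm:main}
Let $\bG$ be a non-trivial two-armed partial-monitoring game with $M$ outcomes.
\begin{enumerate}
\item[(a)] There is a $2\times M$ bandit game $\bG'\ge\bG$ such that,
whenever $\delta=\delta_T\to0$ and $\ln(1/\delta)=o(T)$,
\[
 \lim_{T\to\infty}\frac{Q_T^*(\bG,\delta)}{\sqrt{T\ln(1/\delta)}}
 =\lim_{T\to\infty}\frac{Q_T^*(\bG',\delta)}{\sqrt{T\ln(1/\delta)}}=c(\bG)\in(0,\infty).
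\]
\item[(b)] For every $\gamma>0$ there is a $2\times M$ bandit game $\bG''$ such that
\[
 (1-\gamma)R_T^*(\bG)\le R_T^*(\bG'')\le(1+\gamma)R_T^*(\bG)\qquad\text{for all }T\ge1 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Apply Proposition~\ref{prop:lower} with $\lambda=\ln(1/\delta)/(1+3\gamma)$ and
Proposition~\ref{prop:upper} with $\lambda=\ln(1/\delta)/(1-2\gamma)$.
Letting $\gamma\to0$ gives the limit for $\bG$.

Next choose $f\in\F_0$ whose values on distinct classes differ by more than $2\max_{i,j}|g_i(j)|$.
Let $\bG'$ be the bandit game with rows $g_1+f$ and $g_2+f$.
Its loss difference is $\ell$ and its $i$th row lies in $\F_i$, so $\bG\le\bG'$.
Each row determines the class of the outcome, so the spaces $\F_i'$ of $\bG'$ satisfy $\F_0\subseteq\F_i'\subseteq\F_i$.
Thus $\F_1'\cap\F_2'=\F_0$, and the two games have the same classes.
It follows that $\Theta(\bG')=\Theta(\bG)$ and $c(\bG')=c(\bG)$.
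The same two propositions now give the limit for $\bG'$.

(b) For small $\sigma>0$, the entry $g_i(j)+\sigma h_{ij}$ is an injective function of $h_{ij}$.
The bandit game $\bG''=(\bL_\sigma,\bL_\sigma)$ is then $\bG_\sigma$ with its symbols renamed.
Since $\inf_TR_T^*(\bG)/\sqrt T>0$ by Theorem~\ref{thm:old}, the claim follows from Proposition~\ref{prop:stable}.
\end{proof}

We have no closed form for $c(\bG)$ in general, but the bounds of Proposition~\ref{prop:bounds} meet in the following cases.
The computations are in the Appendix.

\begin{corollary}\label{cor:values}
Let $\bG$ be a non-trivial two-armed game.
\begin{enumerate}
\item[(i)] If the feedback of one action determines $\ell$, as under full information or in apple tasting, then
$c(\bG)=\sqrt{\max\ell\cdot|\min\ell|/2}$.
\item[(ii)] For the bandit game whose columns are the four vectors in $\{0,1\}^2$, $c(\bG)=1/\sqrt2$.
This is also the constant for these losses under full information.
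\item[(iii)] If the losses lie in $[0,1]$, then $c(\bG)\le(M-1)/\sqrt2$.
For even $M$, equality holds when $\ell(j)=(-1)^j$, $h_{1j}=\lceil j/2\rceil$ and $h_{2j}=\lfloor j/2\rfloor$.
\end{enumerate}
\end{corollary}

\begin{remark}
The function $f$ in the proof of Theorem~\ref{thm:main} is needed.
For even $M$, the full-information game with $\ell(j)=(-1)^j$ has constant $1/\sqrt2$.
Theorem~\ref{thm:old} allows it to be reduced to the bandit game with rows
$g_1(j)=1-2\lceil j/2\rceil$ and $g_2(j)=-2\lfloor j/2\rfloor$.
By (iii), the constant of that game is $M-1$ times larger.
\end{remark}

\appendix
\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:bounds}]
For the lower bound take $n=1$ and any triple in $\Theta(\bG)$.
Put $s=\sqrt{a_1}+\sqrt{a_2}$ and $c_0=\sqrt{(d+s^2)/2}>0$.
Let Nature play $z=2/c_0$ and $x=(a_1-a_2)/c_0$.
Since $p_1p_2\le1/4$, every reply gives
\[
 2b\ge s^2/c_0^2,\qquad \sqrt{v_1}\ge2p_2\sqrt{a_1},\qquad \sqrt{v_2}\ge2p_1\sqrt{a_2}.
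\]
Bounding the maximum in $F$ by the average, we get
\[
 F\ge\frac12\Big(\frac d{c_0}+x(p_1-p_2)+\frac s{c_0}\big(s-(p_1-p_2)(\sqrt{a_1}-\sqrt{a_2})\big)\Big)
 =\frac{d+s^2}{2c_0}=c_0 .
\]

For the upper bound let $n$ be arbitrary, and put $\alpha_1=\alpha$, $\alpha_2=1-\alpha$.
Define $\bar c>0$ by $2\bar c^{\,2}=\sup\{d+\max_ia_i/\alpha_i^2\}$, and let
\[
 Y_i=r_i+\frac{v_i}{2\bar c\alpha_i}+\bar c\alpha_ib .
\]
Then $F\le\max_iY_i$, and initially $Y_i=\bar c\alpha_i$.
Given a move of Nature, write the increment of $Y_i$ as $(\bar c(1-\alpha_i)+E_i(p))/n$.
It suffices to find a reply with $E_1(p)\le0$ and $E_2(p)\le0$.

Let $t=p_1\alpha_1+p_2\alpha_2$.
It lies between $p_1$ and $p_2$, so $p_1p_2\le t(1-t)$.
Also $1-t=p_2\alpha_1+p_1\alpha_2$, and $z-\bar ctz^2/2\le1/(2\bar ct)$. Therefore
\begin{align*}
 p_1E_1(p)+p_2E_2(p)
 &=p_1p_2d\Big(z-\frac{\bar ctz^2}2\Big)+\frac1{2\bar c}\Big(\frac{p_2a_1}{\alpha_1}+\frac{p_1a_2}{\alpha_2}\Big)-\bar c(1-t)\\
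 &\le(1-t)\Big(\frac{d+\max_ia_i/\alpha_i^2}{2\bar c}-\bar c\Big)\le0 .
\end{align*}
The relatively closed sets $\{E_1\le0\}$ and $\{E_2\le0\}$ thus cover the interval of replies.
Neither is empty, because $E_i(p)\to-\bar c(1-\alpha_i)<0$ as $p_i\to1$.
An interval is connected, so they intersect.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:centre}]
Write $u_i=g_i-f_i$, so that $f_1-f_2=\ell-(u_1-u_2)$.
Substitution gives $\ip{w,B}=\Psi_f-\mu\ell$, where
\[
 \Psi_f=\frac{p_1p_2}2\Big(\frac{\eta_1u_1^2}{p_1}+\frac{\eta_2u_2^2}{p_2}-z(u_1-u_2)^2+z\ell^2\Big).
\]
By the Cauchy--Schwarz inequality and $p_1/\eta_1+p_2/\eta_2\le1/z$, the quadratic form in $(u_1,u_2)$ is non-negative.
Hence $\Psi_f(j)$ is convex in $f=(f_1,f_2)$.

Restrict $f$ to the compact convex set given by $f_i\in\F_0$ and $\|f_i\|_\infty\le\|g_i\|_\infty$.
For balanced $q$, the choice $f_i=\bar g_i$ gives $\EE_qu_i^2=a_i$ and $\EE_q\ell^2-\EE_q(u_1-u_2)^2=d$.
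Thus $\min_f\EE_q\Psi_f\le\Phi(w)$.
The balanced distributions are dense in the polytope $\{q:\EE_q\ell=0\}$, and the left side is continuous in $q$,
so the inequality holds on the whole polytope.

By the minimax theorem, a single $f$ satisfies $\EE_q\Psi_f\le\Phi(w)$ for all $q$ in this polytope.
Linear programming duality then gives $\mu$ with $\Psi_f(j)-\mu\ell(j)\le\Phi(w)$ for all $j$.
Both $\Psi_f$ and $\Phi$ are bounded uniformly over $W$.
Applying the last inequality at one outcome with $\ell>0$ and at one with $\ell<0$ bounds $\mu$ from both sides.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lopsided}]
Suppose that action $1$ is favoured.
After a common affine change of $g_1$ and $g_2$, which affects only $C$, their values lie in $[0,1]$.
Put $\kappa_1=\eps/\theta$ and $\kappa_2=\eps\theta$.
Draw the actions from exponential weights $p_t$ with prior $\pi=(1-\theta^2/2,\ \theta^2/2)$,
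learning rate $\kappa_2$, and loss estimates
\[
 \tilde g_{t,k}=\frac{g_k(J_t)\one{I_t=k}}{p_{t,k}+\kappa_k}.
\]
Let $\tilde G_k$ and $G_k$ be the sums over time of $\tilde g_{t,k}$ and $g_k(J_t)$.
The usual analysis of exponential weights with non-negative losses, together with
$p_{t,k}\tilde g_{t,k}^2\le\tilde g_{t,k}$, gives
\[
 \sum_t\ip{p_t,\tilde g_t}\le\tilde G_k+\frac{\ln(1/\pi_k)}{\kappa_2}+\frac{\kappa_2}2(\tilde G_1+\tilde G_2).
\]
Learner's total loss equals the left side plus $\kappa_1\tilde G_1+\kappa_2\tilde G_2$.
With $X_k=(1+\kappa_k)\tilde G_k-G_k$, the regret against $k$ is therefore at most
\begin{equation}\label{eq:ix}
 X_k+\kappa_{3-k}\tilde G_{3-k}+\frac{\ln(1/\pi_k)}{\kappa_2}+\frac{\kappa_2}2(\tilde G_1+\tilde G_2).
\end{equation}

We claim that $\EE e^{\kappa_kX_k}\le1$.
Conditioning round by round, it suffices to show that
\[
 p\,e^{s(1+\kappa)/(p+\kappa)}+1-p\le e^s\qquad(0\le s\le\kappa,\ 0\le p\le1).
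\]
The two sides agree at $s=0$.
With $m=(1-p)/(p+\kappa)$, the ratio of their derivatives in $s$ is $(1-\kappa m)e^{sm}\le1$.
This proves the claim.

Consequently, with probability at least $1-2e^{-\lambda}$, we have $X_1\le\theta U$ and $X_2\le U/\theta$.
Both bounds are at most $T$ because $\eps\le\theta\le1$, so also $\tilde G_1,\tilde G_2\le2T$.
Since $\EE X_k\le0$, these four bounds hold in expectation as well.
Finally, $\ln(1/\pi_1)\le\theta^2$, $\ln(1/\pi_2)\le2/\theta$ and $1/\eps\le U$.
Thus \eqref{eq:ix} is at most $6\theta U$ for $k=1$, and at most $7U/\theta^2$ for $k=2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:values}]
(i) Say $\ell\in\F_2$, and take $g_1=0$.
Then $a_1=0$ and $d+a_2=\EE_q\ell^2$.
Letting $\alpha\to0$ shows that both bounds in Proposition~\ref{prop:bounds} equal $\sup_q\EE_q\ell^2$.
This supremum is $\max\ell\cdot|\min\ell|$: use $(\max\ell-\ell)(\ell-\min\ell)\ge0$,
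and let $q$ concentrate on the two extreme values.

For the other parts, optimizing $\alpha$ in Proposition~\ref{prop:bounds} gives
\begin{equation}\label{eq:crude}
 2c(\bG)^2\le\sup d+\big(\sqrt{\sup a_1}+\sqrt{\sup a_2}\big)^2 .
\end{equation}

(ii) There is one class, so $d=0$.
Also $a_i\le1/4$, with equality for the uniform distribution.
Both \eqref{eq:crude} and the lower bound of Proposition~\ref{prop:bounds} equal $1$.

(iii) Regard $g_1$ and $g_2$ as one function on the vertices of the graph.
It changes by at most $1$ along each edge.
Let $D_i$ be the largest distance between two symbols of action $i$ in a common component.
Then $D_i$ is even and $a_i\le D_i^2/4$.

If $D_1$ and $D_2$ are attained in the same component, with $m$ edges, then $D_1+D_2\le2m-2$.
Indeed, if one of them equals $m$, the component is a path and the other equals $m-2$.
When there is only one class we have $d=0$, and \eqref{eq:crude} gives $2c(\bG)^2\le(M-1)^2$.

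When there are several classes, $D_1+D_2\le2M-4$.
This is clear if both distances are attained in one component.
Otherwise both are positive and are attained on disjoint paths, so $4\le D_1+D_2\le M$, which again suffices.
As $d\le1$, we get $2c(\bG)^2\le1+(M-2)^2\le(M-1)^2$.

The example has one class, and we may take $g_1(j)=1-2\lceil j/2\rceil$ and $g_2(j)=-2\lfloor j/2\rfloor$.
Let $q$ tend, through balanced distributions, to the uniform distribution on $\{1,M\}$.
Then $\sqrt{a_1}+\sqrt{a_2}\to(M-2)/2+M/2=M-1$, and Proposition~\ref{prop:bounds} gives equality.
\end{proof}

\end{document}
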